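# A Short Proof of Consistency for Locating an Unknown Number of Changes in Highly Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Khaleghi and Ryabko gave an algorithm that ranks candidate change points in a piecewise stationary ergodic sequence, and proved that the top of its list converges to the true change points. A short, self-contained proof of this theorem is presented, for the same algorithm and under the same assumptions. The three imported estimates on which the original proof rests are replaced by one limit: the frequencies in a window converge in norm to the mixture of the distributions that the window covers. The limit requires only the convergence of frequencies and dominated convergence.

## 1 Introduction

Consider a sample $\mathbf x=X_1,\dots,X_n$ made of $\kappa+1$ consecutive segments, each drawn from a stationary ergodic process. Neighbouring segments have different process distributions, and the task is to find the boundaries between them. Neither the distributions nor $\kappa$ are known. Khaleghi and Ryabko [1] showed that a lower bound on the relative lengths of the segments suffices to compute a ranked list whose first $\kappa$ entries locate all the boundaries, almost surely with error $o(n)$. This note gives a simpler proof of their theorem.

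**Motivation.** In this generality $\kappa$ has no consistent estimator [6], so a ranked list is a natural substitute. The list is also an ingredient of later methods, such as the one that recovers $\kappa$ when the number of distinct distributions is given [3]. It is therefore useful to have a proof that can be checked quickly and in full.

**Related Work.** The proof in [1] takes three assertions from [2] without proof. A window without a change has a vanishing score, a window with a change has a score bounded away from zero, and a local estimator finds an isolated change. The monograph [5, Theorem 4.5] reviews the result and refers to the original papers for full proofs. We know of no different proof. The closest arguments, for a single change [4, Theorem 3] and for nearly homogeneous windows [3, Lemma 1], truncate the series that defines the distance and track the resulting errors.

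The ingredients used below are classical. Writing a window as a difference of two prefixes, and comparing its frequencies with a mixture, both appear in [4]. That the two sides of a split differ by a scalar multiple of the change underlies the estimators of Carlstein [7] and Dümbgen [8]; see also [9, (2.20)], and [10] for ergodic data with different marginals. We pass from pointwise to norm convergence by Scheffé's argument [11], and treat maximizers by the usual subsequence argument. The use of the two grids and the final step on removing duplicates follow [1].

**Results.** We prove Theorem 1 of [1] in full, using none of the lemmas of [1, 2]. The simplification comes from computing the exact limit of every window of linear length, including windows that contain a change or depend on the data. The three assertions above then follow in a few lines. No series is truncated, and no constants measuring the distance from the change points to the grid are needed. Nor do we need one grid to avoid all the change points, a hypothesis of [1, Lemma 2] that can fail for both grids when $\kappa\ge2$.

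**Organization.** Sections 2 and 3 set up the notation and the model. Section 4 states the algorithm and the theorem, Section 5 contains the proof, and Section 6 comments on the model.

## 2 Notation and definitions

For $m,l\ge1$, let $B^{m,l}$ be the partition of $\mathbb R^m$ into half-open dyadic cubes of side $2^{-l}$. A *cube* is a member of one of these partitions; there are countably many. For a process distribution $\rho$ on $\mathbb R^\infty$ and $B\in B^{m,l}$, write $\rho(B)$ for the probability that the first $m$ coordinates fall in $B$.

A *block* of a sequence is a run of consecutive terms, written $X_{i..j}$. For a finite sequence $\mathbf z$ of length $|\mathbf z|$, let $N_B(\mathbf z)$ count its blocks of length $m$ that lie in $B$. The *frequency* of $B$ is
$$\nu(\mathbf z)(B):=\frac{N_B(\mathbf z)}{|\mathbf z|-m+1},$$
taken to be $0$ if $|\mathbf z|<m$. If $Y_1,Y_2,\dots$ has a stationary ergodic distribution $\rho$, then for every cube $B$
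$$\nu(Y_{1..j})(B)\to\rho(B)\quad\text{almost surely as }j\to\infty.\tag{1}$$
This is Birkhoff's theorem, and in [1] it serves as the definition of ergodicity.

For a real function $f$ on the cubes, put
$$\|f\|:=\sum_{m,l\ge1}2^{-m-l}\sum_{B\in B^{m,l}}|f(B)|.$$
Then $\|\rho\|=1$ for every process distribution, and $\|\nu(\mathbf z)\|\le1$. The *distributional distance* and its empirical version are
$$d(\rho,\rho'):=\|\rho-\rho'\|,\qquad \hat d(\mathbf z,\mathbf z'):=\|\nu(\mathbf z)-\nu(\mathbf z')\|.$$
The probabilities of the cubes determine all finite-dimensional distributions, so $d(\rho,\rho')>0$ when $\rho\ne\rho'$.

Given $X_{1..n}$ and $\alpha\in(0,1)$, the *score* and the *candidate* of an interval $I=(u,v)\subseteq(0,1)$ are
$$\Delta(I):=\hat d\big(X_{nu..\lfloor n(u+v)/2\rfloor},\,X_{\lceil n(u+v)/2\rceil..nv}\big),$$
$$\Phi(I):=\operatorname*{argmax}_{j\in nu..nv}\ \hat d\big(X_{n(u-\alpha)..j},\,X_{j..n(v+\alpha)}\big).$$
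Non-integer indices may be rounded either way, and indices outside $1..n$ are moved to the nearer end. All ties are broken arbitrarily.

## 3 Problem Formulation

Fix $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$, and let
$$\pi_k:=\lfloor n\theta_k\rfloor,\qquad\lambda_{\min}:=\min_{k=1..\kappa+1}(\theta_k-\theta_{k-1}).$$
Let $Y^1,\dots,Y^{\kappa+1}$ be real-valued processes with stationary ergodic distributions $\rho_1,\dots,\rho_{\kappa+1}$, where $\rho_k\ne\rho_{k+1}$. Their joint distribution is arbitrary. For each $n$, the $k$th segment $X_{\pi_{k-1}+1..\pi_k}$ of the sample is a block of $Y^k_{1..n}$.

An almost sure limit requires samples of different lengths to be defined together, a point left implicit in [1]. Its authors formalize it in [2, Section 3] by taking the initial block of each $Y^k$. Our formulation includes that model, as well as the model $X_i=Y^k_i$ of [10].

**Definition 1** (Consistency [1]). *Let an estimator map $X_{1..n}$ to a list of indices, and let $n\hat\theta_1\le\dots\le n\hat\theta_\kappa$ be its first $\kappa$ entries in increasing order. The estimator is asymptotically consistent if, almost surely, these entries exist for all large $n$ and $\hat\theta_k\to\theta_k$ for each $k=1..\kappa$.*

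## 4 Theoretical Results

We restate the algorithm of [1] with its grids scaled to the unit interval. The last grid point there may lie beyond the sample, in which case we move it to the end of the sample.

> **Algorithm 1** (Khaleghi and Ryabko). **Input:** $X_{1..n}$ and $\lambda\in(0,1)$.
>
> 1. Set $\alpha:=\lambda/3$ and $M:=\lfloor1/\alpha\rfloor$. Form two grids
> $$g^t_i:=\min\Big\{1,\ \alpha\Big(i+\frac1{t+1}\Big)\Big\},\qquad i=1..M,\quad t=1,2.$$
> 2. Call the intervals $(g^t_i,g^t_{i+1})$, $i=1..M-1$, $t=1,2$, *cells*. Compute $\Delta(I)$ and $\Phi(I)$ for every cell $I$.
> 3. While cells remain, take a remaining cell $I$ of highest score and append $\Phi(I)$ to the output. Then delete every cell $J$ with $|\Phi(J)-\Phi(I)|<n\lambda/2$.

**Theorem 1** ([1, Theorem 1]). *Algorithm 1 is asymptotically consistent for every $\lambda\in(0,\lambda_{\min}]$.*

**Remark 1** (Truncated distance). For faster computation, [1] also allows the sum in $\hat d$ to be restricted to $m\le m_n$ and $l\le l_n$, where $m_n,l_n\to\infty$. This changes $\hat d$ by at most $2(2^{-m_n}+2^{-l_n})$. The proof uses $\hat d$ only through the limit (3) below, so it covers that version too.

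Informally, a long window looks like the mixture of the distributions it covers. If a window is split in two and contains no change, the two mixtures are equal. If it contains one change, they differ by a positive fraction of that change, and the fraction equals $1$ only when the split is at the change. Positivity makes the scores work, and the unique maximum makes the candidates work.

## 5 Proof of Theorem 1

**Definition 2.** *For $0\le a<b\le1$, with $|\cdot|$ denoting length, let*
$$\rho_{a,b}:=\sum_{k=1}^{\kappa+1}\frac{\big|[a,b]\cap[\theta_{k-1},\theta_k]\big|}{b-a}\,\rho_k.$$

Almost surely, (1) holds for all the processes $Y^k$ and all cubes at once. Fix such an outcome. The rest of the proof is deterministic, so the indices below may depend on the data.

**Lemma 1.** *Let $a_n,b_n\in1..n$ satisfy $a_n/n\to a$ and $b_n/n\to b>a$, as $n\to\infty$ along some subsequence. Then $\|\nu(X_{a_n..b_n})-\rho_{a,b}\|\to0$ along that subsequence.*

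*Proof.* Write $\nu_n:=\nu(X_{a_n..b_n})$ and $\mu:=\rho_{a,b}$, and fix $B\in B^{m,l}$. The count $N_B$ of a concatenation of two sequences differs from the sum of their counts by less than $m$.

By (1), for every $\varepsilon>0$ there is a $C$ such that $|N_B(Y^k_{1..j})-j\rho_k(B)|\le\varepsilon j+C$ for all $j$. Every block is a difference of two prefixes, so
$$N_B(\mathbf z)=|\mathbf z|\,\rho_k(B)+o(n)\quad\text{uniformly over the blocks $\mathbf z$ of the $k$th segment.}\tag{2}$$
The window $X_{a_n..b_n}$ consists of one block, possibly empty, from each segment. The $k$th has length $n\,|[a,b]\cap[\theta_{k-1},\theta_k]|+o(n)$. Summing (2) over these blocks gives $N_B(X_{a_n..b_n})=n(b-a)\mu(B)+o(n)$, and hence $\nu_n(B)\to\mu(B)$.

Since $|x-y|=x-y+2(y-x)^+$ and $\|\nu_n\|\le1=\|\mu\|$, we have
$$\|\nu_n-\mu\|=\|\nu_n\|-\|\mu\|+2\|(\mu-\nu_n)^+\|\le2\|(\mu-\nu_n)^+\|.$$
The function $(\mu-\nu_n)^+$ tends to $0$ on each cube and is at most $\mu$. By dominated convergence its norm tends to $0$. $\square$

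In particular, if $a_n/n\to a$, $b_n/n\to b$ and $c_n/n,\,c_n'/n\to c$ along a subsequence, with $a<c<b$, then along it
$$\hat d(X_{a_n..c_n},X_{c'_n..b_n})\to D(a,c,b):=\|\rho_{a,c}-\rho_{c,b}\|.\tag{3}$$

**Lemma 2.** *If $\theta_{k-1}\le a<\theta_k<b\le\theta_{k+1}$, then $c\mapsto D(a,c,b)$ is positive on $(a,b)$ and has its unique maximum at $c=\theta_k$.*

*Proof.* One of $\rho_{a,c}$, $\rho_{c,b}$ equals $\rho_k$ or $\rho_{k+1}$, and the other is a mixture of these two. Subtracting,
$$\rho_{a,c}-\rho_{c,b}=(\rho_k-\rho_{k+1})\cdot\begin{cases}(b-\theta_k)/(b-c),&c\le\theta_k,\\[2pt](\theta_k-a)/(c-a),&c\ge\theta_k.\end{cases}$$
The scalar factor lies in $(0,1]$ and equals $1$ only at $c=\theta_k$, while $\|\rho_k-\rho_{k+1}\|>0$. $\square$

*Proof of Theorem 1.* The cells are finitely many nonempty open intervals that do not depend on $n$. Call a cell *active* if it contains one of $\theta_1,\dots,\theta_\kappa$. We show that active cells have the highest scores and accurate candidates, and then follow the selection loop.

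**Cells.** Each grid starts below $2\alpha$ and ends above $1-\alpha$, whereas $\theta_1,\dots,\theta_\kappa\in[3\alpha,1-3\alpha]$. The two grids share no point of $(0,1)$, so each of these $\theta_k$ lies in some cell. Any cell $(u,v)$ containing $\theta_k$ satisfies
$$\theta_{k-1}<u-\alpha<v+\alpha<\theta_{k+1},\tag{4}$$
because $v-u\le\alpha$ and $3\alpha\le\lambda_{\min}$.

**Scores.** By (3), the score of a cell $(u,v)$ tends to $D(u,\frac{u+v}2,v)$. For an inactive cell the two mixtures coincide, so the limit is $0$. For an active cell the limit is positive, by (4) and Lemma 2.

**Candidates.** Let the cell $I=(u,v)$ contain $\theta_k$, and put $a:=u-\alpha$, $b:=v+\alpha$. For large $n$ we have $\pi_k\in nu..nv$, so
$$\hat d(X_{na..\Phi(I)},X_{\Phi(I)..nb})\ \ge\ \hat d(X_{na..\pi_k},X_{\pi_k..nb}).$$
Let $c\in[u,v]\subset(a,b)$ be any limit point of the bounded sequence $\Phi(I)/n$. Applying (3) along a subsequence converging to $c$ gives $D(a,c,b)\ge D(a,\theta_k,b)$. By (4) and Lemma 2, $c=\theta_k$. Therefore
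$$\Phi(I)/n\to\theta_k.\tag{5}$$

**Selection.** For all large $n$, every active cell outscores every inactive cell, and $|\Phi(I)-n\theta_k|<n\lambda/4$ whenever $\theta_k\in I$. The candidates of two active cells are then less than $n\lambda/2$ apart if the cells contain the same $\theta_k$, and more than $n\lambda/2$ apart otherwise.

Thus, as long as an active cell remains, the loop selects one, and the active cells it deletes are exactly those containing the same $\theta_k$. The first $\kappa$ rounds therefore output one candidate for each of $\theta_1,\dots,\theta_\kappa$. By (5), after sorting, $\hat\theta_k\to\theta_k$ for every $k$. $\square$

## 6 Outlook

Randomness enters the proof only through (2). This also settles what happens when samples of different lengths are unrelated, and one assumes only that for each $n$ the $k$th segment is distributed according to $\rho_k$.

Consistency in probability survives, for any measurable tie-breaking rule. The largest error in (2), divided by $n$, has the same distribution as in the model with initial blocks, so it tends to $0$ in probability. There are countably many pairs $(k,B)$. Hence every subsequence has a further subsequence along which (2) holds almost surely for all of them, and the proof applies along it.

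Almost sure consistency, however, then fails for every deterministic estimator, so some convention like that of Section 3 is necessary. Let $\kappa=1$, $\lambda=1/3$, and let $\rho_1$ produce only zeros. Let $\rho_2$ be the stationary ergodic binary renewal process whose gaps $T$ between ones satisfy $P(T\ge j)=j^{-2}$. The whole sample is zero with probability at least
$$\frac1{ET}\sum_{j>n}j^{-2}\ \ge\ \frac1{2(n+1)}.$$
Let $q_n$ be the estimator's first output on the zero sample. One of the sets $\{n:q_n\le n/2\}$ and $\{n:q_n>n/2\}$ has a divergent sum of reciprocals. Take $\theta_1=2/3$ in the first case and $\theta_1=1/3$ in the second. If the samples are independent across $n$, the second Borel–Cantelli lemma shows that, almost surely, $|\hat\theta_1-\theta_1|\ge1/6$ infinitely often.

Finally, Lemma 1 allows any number of changes inside a window. It may therefore also shorten the analysis of the algorithms in [2, 3].

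## References

[1] A. Khaleghi and D. Ryabko. Locating changes in highly dependent data with unknown number of change points. In *NIPS 25*, pages 3086–3094, 2012.

[2] A. Khaleghi and D. Ryabko. Nonparametric multiple change point estimation in highly dependent time series. arXiv:1203.1515 (revised version). Conference version in *ALT*, pages 382–396, 2013.

[3] A. Khaleghi and D. Ryabko. A consistent clustering-based approach to estimating the number of change-points in highly dependent time-series. arXiv:1302.3407, 2013.

[4] D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory*, 56(3), 2010. arXiv:0804.0510.

[5] D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer, 2019. arXiv:1904.00173.

[6] D. Ryabko. Discrimination between B-processes is impossible. *Journal of Theoretical Probability*, 23(2):565–575, 2010.

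[7] E. Carlstein. Nonparametric change-point estimation. *Annals of Statistics*, 16(1):188–197, 1988.

[8] L. Dümbgen. The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics*, 19(3):1471–1495, 1991.

[9] S. Ben Hariz, J. J. Wylie, and Q. Zhang. Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics*, 35(4):1802–1826, 2007.

[10] E. Carlstein and S. Lele. Nonparametric change-point estimation for data from an ergodic sequence. *Teor. Veroyatnost. i Primenen.*, 38(4):910–917, 1993.

[11] H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438, 1947.
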